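# Expectation Propagation Can Need Exponentially Many Observations in the Clutter Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves lower bounds for Gaussian Expectation Propagation (EP) on the clutter problem, the example with which EP was introduced. The bounds assume the usual initialization, in which every term approximation starts at 1, and hold for any number of passes. Take the original constants, with a signal equal to 2 in each of $d$ coordinates. With high probability, EP stays at the prior until there are about $e^{0.312d}$ observations, whatever the update order, damping, or covariance structure. Exact inference detects the signal from a constant number of uncluttered observations. We find the exact exponent for leaving the prior and show that, just below a critical signal strength, it is also the exponent for learning. An exponential gap also appears in fixed dimension as the prior becomes vague. Finally, suppose the signal is drawn from the prior and the clutter has the prior predictive distribution. For growing samples of up to exponential size in $d$, sequential EP then fails exactly when its first observation is clutter, while parallel EP succeeds in two passes.

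## 1 INTRODUCTION

An approximate inference method is usually judged by whether its approximating family can represent the posterior. This paper shows that Expectation Propagation can discard exponentially many observations even when the family represents the posterior almost exactly.

Minka (2001) introduced EP to repair two defects of assumed-density filtering (ADF): the loss of information that matters later, and dependence on the order of the data. His first evidence was the clutter problem, where a few refinement passes beat Laplace's method, variational Bayes, and sampling. We show that on this same problem both defects can survive any amount of refinement. Sections 3 and 4 treat the loss of information, and section 5 treats ordering.

The closest theory is due to Dehaene & Barthelmé (2018). For smooth terms in fixed dimension, they show that a sufficiently peaked mode has an EP fixed point nearby. They also show that the iteration resembles Newton's method and can diverge from a poor start. Their earlier error bounds (2015) require log-concave terms. Hjort & Titterington (2026) study large samples in simple mixtures, and Cunningham et al. (2011) exhibit large errors on constructed polyhedra. None of these gives an exponential gap between the sample sizes needed by EP and by exact inference, and we know of no earlier such gap for this model.

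The underlying intuition has precedents. A vague prior makes a small sample favor the null hypothesis (Bartlett, 1957). Samplers that move one observation at a time have trouble opening new clusters (Jain & Neal, 2004). Message passing can be trapped at an uninformative fixed point (Zdeborová & Krzakala, 2016). Such traps are usually taken as a sign that the problem is hard. Here the problem is easy, since a rescaled sample mean estimates the signal.

## 2 THE CLUTTER PROBLEM

This section fixes the model and the variants of EP that the bounds cover. For $x,y\in\mathbb R^d$ and a fixed clutter ratio $0<w<1$, let
$$p(y|x)=(1-w)\mathcal N(y;x,I)+w\mathcal N(y;0,10I),\qquad p(x)=\mathcal N(x;0,PI).$$
The observations $y_1,\dots,y_n$ are independent draws from $p(y|x^*)$. Those from the first component are *inliers*, and $H$ is their index set. The original experiments use $P=100$, $w=1/2$, and $x^*=2$.

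Rescaling a term does not affect the approximate posterior, so we take the terms to be
$$t_i(x)=1+g_i(x),\qquad g_i(x)=\frac{(1-w)\mathcal N(y_i;x,I)}{w\mathcal N(y_i;0,10I)}.$$
Then $Z=\int p\prod_i t_i$ is the evidence relative to the explanation that everything is clutter.

A *run* of EP is any instance of the following procedure.

1. Choose the spherical, diagonal, or full Gaussian family, and set every $\tilde t_j=1$. At all times $q\propto p\prod_j\tilde t_j$, with normalizer $\hat Z$.
2. Repeatedly choose a set of terms. For each chosen $j$, using the current $q$:

   (a) Choose a power $\alpha\in(0,1]$ and form the cavity $q^{\setminus j}\propto q/\tilde t_j^{\,\alpha}$.

   (b) Let $Z_j=\int t_j^\alpha q^{\setminus j}$, and let $q'$ match the moments of $t_j^\alpha q^{\setminus j}/Z_j$ within the family.

   (c) Form the proposal $(Z_jq'/q^{\setminus j})^{1/\alpha}$. Move $\log\tilde t_j$ toward its logarithm with a step size in $(0,1]$.

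The choices may depend on the data and on the history. Runs thus include sequential, parallel, and damped EP, and power EP (Minka, 2004) with powers at most 1.

*Standard EP* is the original algorithm. It is spherical and undamped, has $\alpha=1$, and cycles through $1,\dots,n$. Its first pass is ADF. Given a cavity $\mathcal N(m,vI)$, it computes the log-odds that $y$ is an inlier,
$$\ell=\log\frac{1-w}{w}+\frac d2\log\frac{10}{1+v}+\frac{|y|^2}{20}-\frac{|y-m|^2}{2(1+v)}.\tag{1}$$
With $r=1/(1+e^{-\ell})$ and $\kappa=v/(1+v)$, the new moments are
$$m'=m+r\kappa(y-m),\qquad v'=v-r\kappa v+r(1-r)\kappa^2\frac{|y-m|^2}{d}.\tag{2}$$

Distances between distributions are in total variation. "With high probability" means with probability tending to 1. The positive constants $c,C$ may change from line to line.

## 3 STALLING AT THE PRIOR

This section shows that if the functions $g_j$ have little total mass under the prior, EP never discovers that their product is large. The lemma uses only the Gaussian prior and the form $t_j=1+g_j$ with $g_j\ge0$.

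Write $z=x/\sqrt P$ and define
$$a_j=\int g_j(x)\,e^{|z|^2/(4d)}p(x)\,dx,\qquad S=\sum_j a_j.$$

**Lemma 1.** *There are absolute constants $c,C$ such that, if $d^2S\le c$, every run has proper cavities and satisfies, at all times,*
$$\mathrm{TV}(q,p)\le Cd^2S,\qquad|\log\hat Z|\le Cd^2S.$$

*Proof.* Write $\log\tilde t_j=k_j+h_j^Tz-\frac12z^T\Lambda_jz$. We show by induction that, for an absolute constant $C_0$,
$$|h_j|+\|\Lambda_j\|\le C_0\,d\,a_j,\qquad|k_j|\le C_0\,d^2a_j,\tag{3}$$
where $\|\cdot\|$ is the operator norm. This holds initially.

Take $c\le1/(16C_0)$. Under (3), a cavity is proportional to $p\exp(h^Tz-\frac12z^T\Lambda z)$ with $|h|+\|\Lambda\|\le1/(16d)$, so it is proper. By Jensen's inequality its normalizer is at least $e^{-1/32}$. Hence $q^{\setminus j}/p\le2e^{|z|^2/(8d)}$.

We also have $0\le t_j^\alpha-1\le\alpha g_j$ and $1+|z|^2\le8d\,e^{|z|^2/(8d)}$. Therefore
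$$\int(1+|z|^2)(t_j^\alpha-1)\,q^{\setminus j}\le16\,\alpha d\,a_j.$$
So multiplying the cavity by $t_j^\alpha$ changes its mass, and the mean and covariance of $z$, by $O(\alpha d a_j)$. Replacing a covariance by its diagonal or spherical part is a linear map of norm 1 that fixes the cavity covariance. The same bound therefore holds for the moments of $q'$.

In this neighborhood of $\mathcal N(0,I)$, the natural parameters are Lipschitz in the mean and covariance with an absolute constant. The log-density at $z=0$ is Lipschitz with constant $O(d)$. After division by $\alpha$, the proposal satisfies (3). None of these implied constants depends on $C_0$, so they define $C_0$. Damping takes a convex combination and preserves (3).

Summing (3) gives $|\log\hat Z|=O(d^2S)$ and $\mathrm{KL}(q\|p)=O(d^3S^2)$. Pinsker's inequality completes the proof. ∎

### 3.1 VAGUE PRIORS

A natural remedy is to put several observations in each term, so that they can support each other. The first bound allows for this.

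**Theorem 1.** *Let $P\ge3$. Partition the indices in advance into groups of size at most $b$, and use the product over each group as one term. Put*
$$M=2\max\{1,(1-w)/w\}\,10^{d/2}e^{|x^*|^2/18}.$$
*For $0<\epsilon<1$, every run stays within $\epsilon$ of the prior forever, except on an event of probability at most*
$$\frac{Cd^2}{\epsilon}\;n\,M^b\left(\frac{10e\log P}{P}\right)^{d/2},$$
*where $C$ is absolute.*

*In contrast, fix $d$, $x^*$, and an open ball around $x^*$. There is $C'$ such that, if $P\to\infty$ and $n\ge C'\log P$, the exact posterior mass of the ball tends to 1 in probability.*

*Proof.* Expanding the products gives $S=\sum_Aa_A$. Here $A$ ranges over the at most $n2^b$ nonempty subsets of groups, and $a_A$ is defined from $\prod_{i\in A}g_i$. Let $p_0=\mathcal N(0,10I)$ and
$$Q_A(y_A)=\int e^{|z|^2/(4d)}p(x)\prod_{i\in A}\mathcal N(y_i;x,I)\,dx.$$
Completing the square gives $p(y|x^*)\le10^{d/2}e^{|x^*|^2/18}p_0(y)$. Consequently
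$$\mathbb E\min(1,a_A)\le(M/2)^b\int\min(p_0^{\otimes A},Q_A).$$

Marginalizing both functions to one observation can only increase the last integral. The marginal of $Q_A$ is at most $(2\pi P)^{-d/2}$, since $e^{|z|^2/(4d)}p(x)$ is. With $\theta=1/\log P$, the integral is therefore at most
$$\int p_0^\theta\,(2\pi P)^{-(1-\theta)d/2}=\left(\frac{(10/P)^{1-\theta}}{\theta}\right)^{d/2}\le\left(\frac{10e\log P}{P}\right)^{d/2}.$$
Apply Markov's inequality to $\sum_A\min(1,a_A)$ at level $c\epsilon/d^2<1$, and then Lemma 1.

The second claim follows from the argument of Wald (1949). The function $\log t_i(x)$ extends continuously, with value 0, to the point at infinity, and it lies between 0 and $C(1+|y_i|^2)$. Its expectation is positive at $x^*$ and, by identifiability, uniquely maximized there.

The uniform law of large numbers now gives a smaller ball on which, with high probability, $\sum_i\log t_i$ exceeds by $cn$ its supremum outside the given ball. The smaller ball has prior mass at least $cP^{-d/2}$. So the posterior mass outside the given ball is at most $CP^{d/2}e^{-cn}$. ∎

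In any fixed dimension, including $d=1$, exact inference thus needs $O(\log P)$ observations, while EP with bounded groups needs $\Omega((P/\log P)^{d/2})$. Reducing this even to $P^{d/4}$ requires $b=\Omega(\log P)$. Up to a constant, a single term must then contain as much data as exact inference needs.

## 4 HIGH DIMENSION

This section finds the exact exponent for the original prior as $d\to\infty$. The preparatory lemmas hold for $P\in\{9,100\}$, so that section 5 can also use them. Constants may depend on $w$ and on a fixed signal strength $u\ge0$.

Put $\xi_i=y_i-x^*$ for inliers and $\xi_i=y_i/\sqrt{10}$ for clutter. Call the data *$\delta$-regular* if, for all $i,j$,
$$\big||x^*|^2-ud\big|\le\delta d,\qquad|\xi_i^Tx^*|\le\delta d,\qquad\big|\xi_i^T\xi_j-d\,\mathbf 1_{i=j}\big|\le\delta d.$$
Given the first condition and $\delta\le1$, Bernstein's inequality shows that the others fail with probability at most $Cn^2e^{-c\delta^2d}$. So for each $\delta$ they hold with high probability when $n\le e^{c_0d}$ and $c_0$ is small. We always take $d\ge1/\delta$.

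Suppose the data are regular and the cavity mean $m$ is a convex combination of 0 and observations other than $y$. By (2), this holds throughout ADF. Put $f=|m-x^*|^2/d$ and $\mu=|m|^2/d$. For an inlier, $|y-m|^2/d=1+f+O(\delta)$, and $2\ell/d=F(v,f)+O(\delta)$. For clutter, $2\ell/d=G(v,\mu)+O(\delta)$. Here
$$F(v,f)=\log\frac{10}{1+v}+\frac{1+u}{10}-\frac{1+f}{1+v},\qquad G(v,\mu)=\log\frac{10}{1+v}+1-\frac{10+\mu}{1+v}.$$
We have $G\le-\mu/(1+v)$, and $G=0$ only at $(v,\mu)=(9,0)$. Direct substitution gives
$$v\le1\ \Rightarrow\ G\le-2,\qquad\qquad v\le1,\ \ f\le v+\frac u{P^2}+\frac15\ \Rightarrow\ F\ge\frac12.\tag{4}$$

### 4.1 THE EXACT POSTERIOR

Let $q^*\propto p\prod_{i\in H}g_i$, the spherical Gaussian that would be the posterior if the inliers were known.

**Lemma 2.** *There are $\delta,K,c_0>0$ such that, for large $d$, if the data are $\delta$-regular, $|H|\ge K$, and $n\le e^{c_0d}$, then the exact posterior is within $e^{-cd}$ of $q^*$ and $\log Z\ge|H|d/10$.*

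*Proof.* The posterior is a mixture over sets $A$ of indices, with weights $W_A=\int p\prod_{i\in A}g_i$. Component $A$ has variance $v=1/(|A|+1/P)$ and mean $m=v\sum_{i\in A}y_i$. For $i\notin A$, the quantity $\log(W_{A\cup\{i\}}/W_A)$ is (1) with this component as the cavity.

By (4), adding clutter to a nonempty set divides its weight by at least $e^{d/5}$. If $A\subseteq H$ is nonempty, then $m-x^*=v(\sum_{i\in A}\xi_i-x^*/P)$, so $f\le v+u/P^2+O(\delta)$. Adding an inlier then multiplies the weight by at least $e^{d/5}$. A step to or from the empty set changes the weight by a factor of at most $e^{Cd}$.

Transform any $A$ into $H$ by deleting its clutter and then adding the missing inliers. At most two steps touch the empty set. This happens only if $A\cap H=\emptyset$, in which case there are at least $K$ steps. For large $K$, it follows that
$$W_A\le W_H\,e^{-|A\triangle H|d/10}.$$
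Hence $\sum_{A\ne H}W_A/W_H\le(1+e^{-d/10})^n-1\le e^{-cd}$. Taking $A=\emptyset$ gives the bound on $Z\ge W_H$. ∎

### 4.2 WHEN EP SUCCEEDS

Identify a spherical term approximation $\exp(\nu^Tx-\tau|x|^2/2)$ with $(\tau,\nu)$, and give it the norm $|\tau|+|\nu|/\sqrt d$. Its *ideal* value is $(1,y_i)$ for an inlier and $(0,0)$ for clutter. Setting $r=1$ or $r=0$, respectively, in (2) gives exactly the ideal value, whatever the cavity.

Call an update *correct* if its cavity has $c/n\le v\le C$ and $|m|\le C\sqrt d$, and if $\ell$ has the right sign with $|\ell|\ge cd$. Its proposal is then within $O(n^2e^{-cd})$ of ideal. For $n\le e^{c_0d}$ with $c_0$ small, the sum of these errors over all terms is exponentially small. The errors do not accumulate across passes, because each undamped update overwrites the previous one.

There is also a constant $\omega>0$ such that, for small $\delta$, every update is correct when its cavity satisfies
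$$c/n\le v\le\omega,\qquad|m-x^*|\le\omega\sqrt d.\tag{5}$$
Indeed, $2\ell/d$ is then within $O(\omega+\delta)$ of $F(0,0)>1$ for an inlier and of $G(0,u)<-6$ for clutter. This does not require $m$ to be a convex combination.

**Lemma 3.** *For $B,\gamma>0$ there are $K,\delta,c_0>0$ with the following property for large $d$. Let the data be $\delta$-regular, with $n\le e^{c_0d}$. Suppose that at some point in the first pass of standard EP, at least $K$ inliers remain, the norms of the term approximations sum to at most $B$, and*
$$\tfrac12\le v\le P+1,\qquad f\le v+\frac{uv^2}{P^2}+\frac1{10},\qquad F(v,f)\ge\gamma.\tag{6}$$
*Then from the end of the second pass onward, $q$ is within $e^{-cd}$ of $q^*$.*

*Proof.* If $(v,\mu)$ were near $(9,0)$, then $f$ would be near $u$, whereas $F(9,u)=0$. So (6) and compactness give $G\le-\gamma'$ for some $\gamma'>0$. All updates up to and including the next inlier are therefore correct, and the clutter among them has exponentially small total effect.

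Up to $O(\delta)$, a correct inlier update in the first pass maps
$$(v,f)\ \longmapsto\ \left(\frac v{1+v},\ \frac{f+v^2}{(1+v)^2}\right).$$
This makes $v<1$ and preserves the middle inequality of (6) up to $O(\delta)$. If $K\delta$ is small, (4) shows that all updates remain correct until $K$ inliers have been processed.

From then on, as long as updates are correct, each term approximation is nearly ideal, still zero, or one of the early ones of total norm at most $B$. Any cavity thus includes nearly ideal terms for a set $A$ of at least $K-1$ inliers. Its precision is $|A|+O(B+1)$, and its linear coefficient is $\sum_{i\in A}y_i+O((B+1)\sqrt d)$. For large $K$, this gives $v\le2/K$ and $f=O((B+1)^2/K+\delta)$.

Choose $K$ large, then $\delta$ small, then $c_0$ small. Every such cavity satisfies (5), so by induction all later updates are correct. After the second pass, every term approximation is nearly ideal. ∎

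### 4.3 RESULTS

Now let $P=100$. At the prior, (1) equals $\log\frac{1-w}w+\ell_0(y)$, where
$$\ell_0(y)=\frac\lambda2(|y|^2-Td),\qquad\lambda=\frac1{10}-\frac1{101},\qquad T=\frac{\log10.1}{\lambda}\approx25.67.$$
The critical signal strength is $u_c=T-1$. Define
$$J(s,u)=\max_{0\le\theta\le1}\frac12\left[\theta\lambda T+\log(1-\theta\lambda s)-\frac{\theta\lambda u}{1-\theta\lambda s}\right],\qquad\Gamma(u)=\min\{J(10,0),J(1,u)\}.$$
The quantity being maximized is $-\frac1d\log\mathbb Ee^{\theta\ell_0(y)}$, for a Gaussian $y$ with covariance $sI$ and squared mean norm $ud$.

The exponent $\Gamma(u)$ is positive for $u<u_c$ and tends to 0 as $u\uparrow u_c$. For $u\le16$, taking $\theta=1$ gives $J(1,u)>0.316$. In that range,
$$\Gamma(u)=J(10,0)=\frac12\left(\frac T{10}-1-\log\frac T{10}\right)\approx0.3120.$$
The signal $x^*=(2,\dots,2)$ has $u=4$.

**Theorem 2.** *Let $P=100$ and $|x^*|^2=ud$, with one observation per term. Fix $u$ and $\epsilon>0$. Each statement holds with high probability as $d\to\infty$.*

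*(a) If $u<u_c$ and $n\le e^{(\Gamma(u)-\epsilon)d}$, every run stays within $e^{-cd}$ of the prior forever and has $|\log\hat Z|\le e^{-cd}$.*

*(b) If $u<u_c$ and $n\ge e^{(\Gamma(u)+\epsilon)d}$, standard EP moves farther than $1/2$ from the prior during its first pass.*

*(c) If $u>u_c$, $n\to\infty$, and $n\le e^{c_0d}$ for a suitable $c_0>0$, standard EP is within $e^{-cd}$ of the exact posterior from the end of its second pass onward.*

*(d) There are $u_0<u_c$ and $c_0>\Gamma(u_0)$ such that the conclusion of (c) also holds for $u_0<u<u_c$ and $e^{(\Gamma(u)+\epsilon)d}\le n\le e^{c_0d}$.*

*Proof of (a).* With high probability all $|y_i|^2\le Cd$. Under the density proportional to $pg_i$, the vector $z$ has mean $10y_i/101$ and covariance $I/101$. Hence $a_i\le Ce^{\ell_0(y_i)}$.

Since $\min(1,e^{\ell_0})\le e^{\theta\ell_0}$ for $0\le\theta\le1$, we have $\mathbb E\min(1,e^{\ell_0})\le e^{-\Gamma d}$. By Markov's inequality, $\sum_i\min(1,e^{\ell_0(y_i)})\le e^{-\epsilon d/2}$ with high probability. Then $S\le Ce^{-\epsilon d/2}$, and Lemma 1 applies.

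*Proof of (b).* Consider only the first $\lceil e^{(\Gamma+\epsilon)d}\rceil$ observations. Again all $|y_i|^2\le Cd$ with high probability.

Take the mixture component and the $\theta$ that attain $\Gamma$, and tilt that component by the density $e^{\theta\ell_0+\Gamma d}$. Under the tilted Gaussian, $\ell_0/d$ concentrates at some $l$. Optimality gives $l=0$ if $\theta<1$, and $l\le0$ if $\theta=1$. In both cases $\theta l=l$. Undoing the tilt,
$$\Pr\big(|\ell_0-ld|\le\epsilon d/4\big)\ge c\,e^{-(\Gamma+l+\epsilon/4)d}.$$
The number of such observations is binomial with a mean tending to infinity. So with high probability $\sum_i\min(1,e^{\ell_0(y_i)})\ge c\,e^{\epsilon d/2}$.

Suppose $q$ stays within $1/2$ of the prior. Then
$$\frac12\le\int\sqrt{pq}=\left(\frac{20\sqrt v}{100+v}\right)^{d/2}e^{-|m|^2/(4(100+v))},$$
so $|v-100|=O(d^{-1/2})$ and $|m|=O(1)$. It follows that $\ell=\ell_0+O(\sqrt d)$ at every update, and $\sum_ir_i\to\infty$.

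But by (2) each update lowers $v$ by at least $cr_i$. This is immediate if $|y_i|^2\le50d$, and otherwise $1-r_i$ is exponentially small. This contradicts $v\approx100$.

*Proof of (c).* At the prior, $F(100,u)=\lambda(u-u_c)>0$, so (6) holds. Apply Lemmas 3 and 2.

*Proof of (d).* We choose a small $R>0$, then $\delta$ and $c_0$, and finally $u_0\ge u_c-\delta$. The data are then $\delta$-regular for strength $u_c$ with high probability, and we use $u_c$ in $F$.

Consider the first pass while the sum of $r_i$ over processed inliers is at most $R$. Then $(v,f)$ is within $O(R+\delta)$ of $(100,u_c)$. Clutter updates are correct, since $G(100,0)<-1$, and have exponentially small total effect. An inlier update gives
$$v'\le v-70r,\qquad f'=f-2r\kappa(f+O(\delta))+r^2\kappa^2(1+f+O(\delta))\le f.\tag{7}$$

Up to an exponentially small error, $m$ is a nonnegative combination of earlier inliers with total weight at most $R$. Distinct inliers have inner product $(u_c+O(\delta))d$. For small $R$, any later inlier therefore has $|y-m|^2\le|y|^2+o(1)$. With $|y|^2\approx Td$ in place of $|y-m|^2$, expression (1) decreases in $v$ near 100. So the log-odds of this inlier is at least $\ell_0(y)-O(1)$.

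For $u_0$ close enough to $u_c$, the exponent $\Gamma(u)$ is attained by the inlier component at an interior $\theta$. The central limit theorem under the tilt used in (b) gives
$$\Pr\big(\text{inlier and }\sqrt d\le\ell_0\le2\sqrt d\big)\ge c\,e^{-\Gamma d-2\sqrt d}.$$
With high probability such an inlier occurs in the first half of the data. If the sum of the $r_i$ is still at most $R$ by then, this inlier has $r\to1$. So the sum exceeds $R$ within the first half.

Consider the update at which it does so. The difference $v'-f'$ is concave in $r$. It is positive at $r=0$ and equals $(v-f)/(1+v)^2+O(\delta)$ at $r=1$. Also $v'\ge\kappa$. Together with (7), this shows that the new state satisfies
$$\tfrac12\le v\le100-69R,\qquad f\le\min\{u_c+o(1),\ v+\tfrac1{10}\}.$$
If $v\ge u_c$, then $F(v,f)\ge F(100-69R,u_c)-o(1)$. This is bounded below by a positive constant, because $F(\cdot,u_c)$ decreases strictly to 0 on $[u_c,100]$. If $v<u_c$, then $F\ge\log(10/T)+T/10-1.1>1/2$.

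Each inlier term so far has norm $O(r_i)$, so the total norm is bounded. Thus (6) holds with $B$ and $\gamma$ independent of $\delta$. The second half contains $K$ inliers with high probability, and Lemmas 3 and 2 apply. ∎

Where the ranges of (a) and Lemma 2 overlap, EP reports a log-evidence near 0, although the true value is at least $|H|d/10$. Its posterior is at distance $1-o(1)$ from an exact posterior that lies within $e^{-cd}$ of the approximating family.

## 5 A CORRECT PRIOR

The preceding failures occur when the prior is wider than the signal. This section gives a different failure, in which $x^*$ is drawn from the prior.

Take $P=9$, so that the prior predictive distribution $\mathcal N(0,10I)$ equals the clutter distribution. This is the model in which each clutter point measures an unrelated object from the same population as $x^*$.

**Theorem 3.** *Let $P=9$ and $x^*\sim p$, with one observation per term. There are $c,c_0>0$ such that each statement holds with high probability as $d\to\infty$.*

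*(a) Let $\eta\in(0,1]$, possibly depending on $d$, satisfy $\log(nd)\le c\eta^2d$. Consider any spherical run with $\alpha=1$ that begins by updating term 1 alone, with step size at least $\eta$. If $y_1$ is clutter, its mean satisfies $|m-x^*|^2\ge(9-o(1))d$ at all times.*

*(b) Let $n\to\infty$ with $n\le e^{c_0d}$. If $y_1$ is an inlier, standard EP is within $e^{-cd}$ of the exact posterior from the end of its second pass onward.*

*(c) For the same $n$, undamped parallel spherical EP with $\alpha=1$ has this accuracy whether or not $y_1$ is an inlier.*

*Proof.* Here $u=9$. Against the prior, every observation gets $r=r_0:=1-w$. On regular data, (2) gives
$$m'=0.9\,r_0y,\qquad v'=9-8.1\,r_0^2+O(\delta).\tag{8}$$

(a) Take $\delta=C\sqrt{\log(nd)/d}$, so that regularity holds with high probability. For small $c$, $\delta$ is at most a small multiple of $\eta$.

Let $\sigma=(\tau,\nu)$ be the proposal for term 1 against the prior. For $\varphi\in[\eta,1]$, combining the prior with $\varphi\sigma$ gives $q_\varphi=\mathcal N(\beta_\varphi y_1,v_\varphi I)$. By (8), $\beta_\varphi=\Theta(\varphi)$, $v_\varphi\ge1/2$, and $0\le9-v_\varphi=O(\varphi)$.

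Since $y_1$ is clutter, every other observation has $|y_i|^2/d=10+O(\delta)$ and $y_i^Ty_1/d=O(\delta)$. This includes the inliers. Against $q_\varphi$, its log-odds is therefore
$$\ell=O(1)+\frac d2\left[G(v_\varphi,10\beta_\varphi^2)+O(\varphi\delta)\right]\le-c_1\eta^2d.$$
Put $\zeta=e^{-c_1\eta^2d}$. For small $c$, we have $\zeta\le(nd)^{-10}$.

We claim that the following holds at all times after the first update:

- Each term approximation other than the first has norm at most $C_1\zeta$.
- The first is within $C_2nd\zeta$ of $\varphi\sigma$ for some $\varphi\in[\eta,1]$.

It holds just after that update. Assume it holds at some later time. The cavity for $i\ne1$ is within $O(nd\zeta)$ of $q_\varphi$ in natural parameters, which changes (1) by $O(nd^2\zeta)\le1$. So $r_i\le e\zeta$, and the proposal has norm at most $C_1\zeta$, with $C_1$ independent of $C_2$.

The cavity for term 1 is within $C_1n\zeta$ of the prior. Hence $r=r_0+O(nd\zeta)$, and the proposal is within $C_2nd\zeta$ of $\sigma$. Convex combinations preserve both conditions, which proves the claim.

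The mean is therefore always $\beta_\varphi y_1+o(1)$. By independence $y_1^Tx^*=o(d)$, and $|x^*|^2=(9+o(1))d$. This gives (a).

(b) After the first update, $v=9-8.1r_0^2+O(\delta)$ and $f=9-8.1(2r_0-r_0^2)+O(\delta)\le v+O(\delta)$. Thus
$$F(v,f)\ge\log\frac{10}{1+v}-O(\delta),$$
which is bounded below by a positive constant. Lemmas 3 and 2 apply.

(c) Put $\tau_0=0.9r_0^2/(9-8.1r_0^2)$. By (8), the first parallel pass gives
$$\tau_i=\tau_0+O(\delta),\qquad\nu_i=(\tau_0/r_0+O(\delta))\,y_i.$$
Every cavity then has $v=\Theta(1/n)$ and
$$m=\frac1{r_0n}\sum_iy_i+O\big((\delta+1/n)\sqrt d\big).$$
Since $|H|/n\to r_0$ in probability, regularity gives $f=O(\delta)+o(1)$. So (5) holds, and every update in the second pass is correct. The resulting cavities again satisfy (5), so the same is true of all later passes. Lemma 2 completes the proof. ∎

For growing samples of size up to $e^{cd}$, standard EP thus fails with probability tending to exactly $w$. When it fails, its answer after any number of passes is essentially what ADF had computed after one observation, and its mean is no better than the prior mean. Sequential damping cannot prevent this unless the first step size is $O(\sqrt{\log(nd)/d})$.

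## 6 SUMMARY

This paper showed that Gaussian EP, from its usual initialization, can need exponentially more data than exact inference on the clutter problem. Under a sufficiently vague prior, no update order, damping, fractional power, covariance structure, or bounded grouping fixed in advance closes the gap. Under a correct prior that matches the clutter, the first observation decides the outcome of sequential EP.

The bounds do not cover initializations computed from the data, and the proof of Lemma 3 shows that a good one succeeds. For weak signals such as $u=4$, we determined when standard EP leaves the prior. Whether it then finds the signal, and at what sample size, remains open.
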